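# Precise Minimax Regret for Online Regression with General Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In online regression a learner forecasts $T$ binary labels one at a time and pays a loss for each forecast. Its regret is the amount by which its total loss exceeds that of the best expert in a given class. Under the logarithmic loss the minimax regret is the logarithm of a Shtarkov sum, which leads to expansions of the form $(d/2)\log T+C+o(1)$. No such sum is available for a general loss.

In this paper we determine the fixed design minimax regret for smooth strictly proper losses and regular classes parametrized by a compact manifold. The leading term is $(\kappa^*/2)\log T$, where $\kappa^*$ is the maximum over the class of Takeuchi's trace $\kappa=\operatorname{tr}(A^{-1}V)$. When the maximum is unique and nondegenerate, in the interior or on the boundary, we find the regret up to $o(1)$. A negative $\log\log T$ term appears, and the Jeffreys integral is replaced by an explicit constant determined at a single expert. As a consequence, the logarithmic loss is the only such loss, up to affine changes, whose regret can have the form $c\log T+O(1)$ for all regular classes.

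## 1. Introduction

A forecaster who works online commits to each prediction before its label is disclosed, and is judged at the end against the best member of a reference class. The minimax value of the excess loss is the benchmark for all algorithms. For the logarithmic loss this value is known very precisely in many models. For other standard losses, such as the Brier score or the exponential loss of boosting, much less is known.

The game has $T$ rounds. In round $t$ the learner announces a probability $\hat y_t\in(0,1)$ for the feature $x_t$. Nature then reveals $y_t\in\{0,1\}$, and the learner pays $\ell(\hat y_t,y_t)$. Each expert $w\in W$ predicts $f_w(x_t)$. The main example is $f_w(x)=p(\langle w,x\rangle)$, with $p$ the logistic or probit function and $W$ a ball or a sphere.

**Fixed Design:** The features $x^T$ are known in advance, and $\hat y_t$ may depend on $x^T$ and $y^{t-1}$. The minimax regret is
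$$
r_T^*=\inf_{\hat y}\max_{y^T}\Big[\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{w\in W}\sum_{t=1}^T\ell(f_w(x_t),y_t)\Big].\tag{1}
$$

Heidari, Jacquet and Szpankowski, whose paper is our starting point, study (1) for general links and on manifolds under the logarithmic loss. Their expansions have Rissanen's form
$$
\frac d2\log\frac T{2\pi}+\log\int\sqrt{\det \mathcal I(w)}\,dw+o(1),\tag{2}
$$
where $\mathcal I$ is the Fisher information per round. Their method starts from the Shtarkov sum and is therefore tied to that loss. We ask what replaces (2) for other losses.

**Main Contribution.** Theorem 1 shows that the dimension $d$ is replaced by $\kappa^*=\max_w\kappa(w)$, where $\kappa=\operatorname{tr}(A^{-1}V)$. Here $A$ is the mean Hessian of the loss and $V$ is the mean covariance of its gradient. Theorem 2 shows that a unique nondegenerate interior maximum gives
$$
r_T^*=\frac{\kappa^*}2\log\frac T{\log T}-\frac12\operatorname{tr}\Big(A^{-1}V\log\frac{A^{-1}K}2\Big)+o(1),\qquad K=-\nabla^2\kappa,
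$$
with all matrices evaluated at the maximizer. Theorem 3 treats a maximum on the boundary, where the $\log\log T$ term has a different coefficient. These are the two generic ways in which a smooth function attains its maximum. The logarithmic loss is the degenerate case $\kappa\equiv d$, in which all experts are equally hard and all contribute to (2).

In place of the Shtarkov sum we use the potential
$$
\max_w\Big[\frac{\kappa(w)}2\log\frac{T+\log T}{t+\log T}-(\text{loss of } w \text{ up to time } t)\Big],
$$
which credits each expert with the regret that can still be forced near it. The same potential yields both the learner and the adversary.

**Related Work.** For the logarithmic loss, precise expansions go back to Shtarkov (1987), Rissanen (1996) and Xie and Barron (2000). Logistic regression is treated by Jacquet et al. (2021) and, with large or unbounded weights, by Drmota et al. (2026) and Chardon et al. (2026).

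For general losses the main tool has been the aggregating algorithm of Vovk (1990); see also Haussler et al. (1998). For an $\eta$-mixable loss and a smooth class it gives the leading term $\frac d{2\eta}\log T$. Yamanishi (1998a,b) developed this into an extended stochastic complexity, and matching lower bounds are known in special cases (Yamanishi, 1998b; Vovk, 2001). Example 3 shows that this constant is not tight in general.

The closest precise results concern quadratic games, where backward induction can be carried out exactly. Takimoto and Warmuth (2000) found a regret proportional to $\log T-\log\log T$ for constant experts. Koolen et al. (2014) solved the Brier game, and Bartlett et al. (2015) solved fixed design linear regression under a condition on the design. Our theorems need neither a quadratic loss nor a linear class, and the loss may be nonconvex in $w$.

Several ingredients come from earlier work. The trace $\kappa$ is the model selection penalty of K. Takeuchi (1976), and a related variance ratio governs plug-in codes (Grünwald and de Rooij, 2005). Our forecast resembles the flattened leader of Kotłowski et al. (2010). Handling atypical sequences by tilted experts follows J. Takeuchi and Barron (2024). The lower bound uses a dependent random adversary, as in Abernethy et al. (2009).

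## 2. Main Results

We first state the hypotheses, then the general result, and then the boundary case and an application to quantum data. Throughout, $d$ is fixed and logarithms are natural.

### 2.1. Problem Formulation

We make three assumptions.

**(H1)** $\partial_q\ell(q,y)=h(q)(q-y)$, where $h$ is positive and smooth on $(0,1)$.

This is the usual representation of a smooth strictly proper loss (Savage, 1971). It implies that the expected loss under $y\sim\mathrm{Bernoulli}(p)$ is minimized at $q=p$. We put $m(q)=h(q)q(1-q)$. The logarithmic loss has $m\equiv1$, and the Brier loss $(q-y)^2$ has $m(q)=2q(1-q)$.

**(H2)** $W$ is a compact subset of a smooth $d$-dimensional manifold $\mathcal M$, and is either all of $\mathcal M$ or a domain with smooth boundary. The features lie in a compact metric space $\mathcal X$. The function $f_w(x)\in(0,1)$ and its $w$-derivatives of all orders are continuous on $\mathcal M\times\mathcal X$.

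In local coordinates define
$$
a(w,x)=h(f_w(x))\,\nabla f_w(x)\nabla f_w(x)^\top,\qquad v(w,x)=m(f_w(x))\,a(w,x).
$$

**(H3)** There is a probability measure $\mu$ on $\mathcal X$ for which $A(w)=\int a(w,x)\,d\mu$ is positive definite on $W$. With $V(w)=\int v(w,x)\,d\mu$, the sequence $x_1,x_2,\dots$ satisfies
$$
\Big\|\sum_{s=t}^{t+k-1}a(w,x_s)-kA(w)\Big\|+\Big\|\sum_{s=t}^{t+k-1}v(w,x_s)-kV(w)\Big\|\le Ck^{3/4}\log(t+k)
$$
for all $t,k\ge1$, uniformly in a neighborhood of $W$.

This bound holds for every periodic design. It also holds almost surely for i.i.d. features, by Hoeffding's inequality on a $(t+k)^{-1}$-net and the Borel–Cantelli lemma. The labels are always arbitrary.

The central quantity is
$$
\kappa(w)=\operatorname{tr}\big(A(w)^{-1}V(w)\big),\qquad\kappa^*=\max_{w\in W}\kappa(w),
$$
which does not depend on the coordinates. For positive definite $A,V,K$ we also define
$$
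\mathcal C(A,V,K)=-\frac12\operatorname{tr}\Big(A^{-1}V\log\frac{A^{-1}K}2\Big).
$$
The matrix logarithm exists because $A^{-1}K$ is diagonalizable with positive eigenvalues.

### 2.2. General Result

**Theorem 1** *Under (H1)–(H3),*
$$
r_T^*=\frac{\kappa^*}2\log T+O(\log\log T).
$$

**Theorem 2** *Assume (H1)–(H3). Suppose that $\kappa$ has a unique maximizer $w^*$ in $W$, that $w^*$ is interior, and that $K=-\nabla^2\kappa(w^*)$ is positive definite. Then*
$$
r_T^*=\frac{\kappa^*}2\log T-\frac{\kappa^*}2\log\log T+\mathcal C\big(A(w^*),V(w^*),K\big)+o(1).\tag{3}
$$

Both theorems are proved in Section 3.

**Example 1 (Logistic and Probit Functions with the Brier Loss)** Let $f_w(x)=p(\langle w,x\rangle)$ on the ball $\|w\|\le R$, where $p$ is smooth, $p(0)=1/2$ and $p'$ never vanishes. Assume that $\Sigma=\mathbb E_\mu[xx^\top]$ is invertible. Since $m(q)=\frac12-2(q-\frac12)^2$, the unique maximizer is $w^*=0$, and
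$$
\kappa(w)=\frac d2-2p'(0)^2\,\mathbb E_\mu\big[\langle w,x\rangle^2\,x^\top\Sigma^{-1}x\big]+O(\|w\|^3).
$$
Also $A(0)=2p'(0)^2\Sigma=2V(0)$. With $z=\Sigma^{-1/2}x$, Theorem 2 gives
$$
r_T^*=\frac d4\log\frac T{\log T}-\frac14\log\det\mathbb E_\mu\big[\|z\|^2zz^\top\big]+o(1).
$$
In contrast with (2), the constant depends neither on the link nor on $R$. It is determined by the kurtosis matrix of the design. For features uniform on a sphere, $r_T^*=\frac d4\log\frac T{d\log T}+o(1)$.

### 2.3. Minimax Regret on Manifolds with Boundary

For losses that punish confident errors heavily, the hardest expert may lie on $\partial W$. At such a point $w^*$, with $\nu=\nabla\kappa(w^*)\neq0$, put
$$
\alpha=\nu^\top A^{-1}\nu,\qquad\kappa_\perp=\frac{\nu^\top A^{-1}VA^{-1}\nu}{\alpha}.
$$
Let $A_\parallel$ and $V_\parallel$ be the restrictions of the quadratic forms $A$ and $V$ to the tangent space of $\partial W$. Let $K_\parallel$ be minus the Hessian of $\kappa|_{\partial W}$. Everything is evaluated at $w^*$. The next theorem is proved in Appendix A.

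**Theorem 3** *Assume (H1)–(H3). Suppose that $\kappa$ has a unique maximizer $w^*$ in $W$, that $w^*\in\partial W$, that $\nabla\kappa(w^*)\ne0$, and that $K_\parallel$ is positive definite. Then*
$$
r_T^*=\frac{\kappa^*}2\log T-\frac{\kappa^*+\kappa_\perp}2\log\log T+\frac{\kappa_\perp}2\log\frac{2\kappa_\perp}{\pi\alpha}+\mathcal C(A_\parallel,V_\parallel,K_\parallel)+o(1).\tag{4}
$$
*For $d=1$ the term $\mathcal C$ is zero.*

If there are finitely many maximizers, each of one of these two types, then $r_T^*$ equals the largest of the corresponding expressions (3) and (4) up to $O(1)$. For degenerate maxima we prove only Theorem 1.

**Example 2 (Exponential Loss)** Let $\ell(q,y)=(q/(1-q))^{1/2-y}$ and $f_w=(1+e^{-w})^{-1}$ for $w\in[0,R]$. Then $\kappa(w)=\cosh(w/2)$ and $A(w)=1/(4\cosh(w/2))$. Hence
$$
r_T^*=\cosh\frac R2\,\Big(\frac12\log\frac{2T}\pi-\log\log T-\log\sinh\frac R2\Big)+o(1).
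$$

**Corollary 4** *Let $\ell$ satisfy (H1). Suppose that for every compact interval of constant experts in $(0,1)$ there is a number $c$ with $r_T^*=c\log T+O(1)$. Then $\ell$ is a multiple of the logarithmic loss plus a function of $y$.*

**Proof** For constant experts $\kappa=m$. If $m$ is not constant, choose an interval on which $m'\ne0$. Theorem 3 then gives a nonzero $\log\log T$ term. So $m$ is constant, and integrating (H1) proves the claim. ∎

**Example 3 (Polarized Photons)** Let $w$ and $x$ lie on the Bloch sphere in $\mathbb R^3$. For a measurement with visibility $\vartheta\in(0,1)$, Born's rule gives $f_w(x)=(1+\vartheta\langle w,x\rangle)/2$. Take the Brier loss. If $\mathbb E_\mu[xx^\top]=I/3$, then
$$
\kappa(w)=\tfrac32\,\mathbb E_\mu\big[(1-\vartheta^2\langle w,x\rangle^2)(1-\langle w,x\rangle^2)\big].
$$
If $x_t$ cycles through the three axes, then $\kappa=1-\frac{\vartheta^2}2(1-\sum_iw_i^4)$. This function has six nondegenerate maxima, so $r_T^*=\frac12\log(T/\log T)+O(1)$. If $x_t$ is uniformly random, then $\kappa\equiv1-\vartheta^2/5$, and
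$$
r_T^*=\tfrac12\big(1-\tfrac{\vartheta^2}5\big)\log T+O(\log\log T).
$$
The leading term is strictly below the mixability bound $\frac12\log T$.

## 3. Proof of Theorems 1 and 2

The proof has four parts. We analyze one step of a regularized leader, sum the steps, and then derive the upper and lower bounds.

We write $\lambda=\log T$ and take $T$ large. The positive constants $c,C$ and all error terms are uniform in $t$, in the labels, and in the centers chosen below.

Cover $W$ by finitely many compact pieces, each contained in a coordinate chart together with its closed $r$-neighborhood. Here $r$ is a small constant. When a maximizer $w^*$ is singled out, the first piece is a neighborhood of $w^*$ in $W$. A comparator, and any net point approximating it, is handled in the chart of the first piece containing that comparator.

Let $\Theta'=h$, and call $\Theta(q)$ the *score* of the forecast $q$. As a function of the score, the loss has first derivative $q-y$ and second derivative $1/h(q)$. Put
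$$
\theta_t(w)=\Theta(f_w(x_t)),\qquad\ell_t(w)=\ell(f_w(x_t),y_t),\qquad L_t=\sum_{s\le t}\ell_s.
$$
Then
$$
\nabla\ell_t=(f_w(x_t)-y_t)\nabla\theta_t,\qquad\nabla^2\ell_t=a(w,x_t)+(f_w(x_t)-y_t)\nabla^2\theta_t.
$$
Let $\varphi_t$ be the vector of all first and second partial derivatives of $\theta_t$, and define the residual
$$
E_t(w)=\sum_{s\le t}(f_w(x_s)-y_s)\,\varphi_s(w).
$$
By (H3),
$$
|\nabla L_t(w)|\le|E_t(w)|,\qquad\nabla^2L_t(w)=tA(w)+O(|E_t(w)|+t^{0.8}).\tag{5}
$$
Both $E_t$ and $\nabla^2L_t$ are $Ct$-Lipschitz. So if $r$ is small and $w$ lies in a ball $B$ of radius $r$ centered in one of the pieces, then
$$
\nabla^2L_t\succeq\big(ct-C|E_t(w)|-Ct^{0.8}\big)I\quad\text{throughout }B.\tag{6}
$$

**The Regularized Leader.** A *scheme* consists of a center $o$, the closed ball $B=B(o,r)$, an offset $N$, and bonus functions $G_0,\dots,G_T$ on $B$. We write $\tau_t=t+N$ and $\lambda_t=\log(\tau_T/\tau_t)$. We use two schemes.

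* Scheme $\mathsf Q(o)$ has any center $o\in W$, offset $N=\lambda^{60}$, and $G_t(w)=-N|w-o|^2$.
* Scheme $\mathsf I$, used for Theorem 2, has $o=w^*$, offset $N=\lambda$, and $G_t(w)=\lambda_t\kappa(w)/2$. We take $r$ so small that $B\subset W$ and $-\nabla^2\kappa\succeq cI$ on $B$.

Let $w_t$ minimize $F_t=L_t-G_t$ over $B$, and put
$$
\psi_t=-F_t(w_t),\qquad J_t=\nabla^2F_t(w_t).
$$
Time $t$ is *regular* if
$$
|w_t-o|\le N^{-0.4}\qquad\text{and}\qquad|E_t(w_t)|\le\tau_t^{0.6}.
$$

**Lemma 5** *Let $t<T$ be regular and write $\tau=\tau_t$. Then $J_t\succeq c\tau I$. For either value of $y_{t+1}$, with $g=\nabla\ell_{t+1}(w_t)$,*
$$
\psi_{t+1}-\psi_t=-\ell_{t+1}(w_t)+\tfrac12g^\top J_t^{-1}g+(G_{t+1}-G_t)(w_t)+O(\tau^{-3/2}),\tag{7}
$$
$$
w_{t+1}-w_t=-J_t^{-1}g+O(\tau^{-3/2}),\qquad J_{t+1}^{-1}-J_t^{-1}=O(\tau^{-3/2}).\tag{8}
$$

**Proof** In both schemes $-G_t$ is convex, and its Hessian is at least $cNI$ when $t\le N$. By (6), $\nabla^2F_t\succeq c\tau I$ on $B$. The same holds for $F_{t+1}$, whose Hessian differs by $O(1)$.

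Let $D=\tau^{-1/2}I$. For $|z|\le1$ set
$$
\Phi(z)=F_t(w_t+Dz)-F_t(w_t),\qquad P(z)=(F_{t+1}-F_t)(w_t+Dz).
$$
Since $w_t$ is interior to $B$, we have $\nabla\Phi(0)=0$. With $H=\nabla^2\Phi(0)=DJ_tD$,
$$
cI\preceq H\preceq CI,\quad\nabla^3\Phi=O(1),\quad\nabla P(0)=Dg+O(\tau^{-1}),\quad\nabla^2P=O(\tau^{-1}).\tag{9}
$$
Thus $\Phi+P$ is strongly convex on a ball of constant radius, and its gradient at $0$ is $O(\tau^{-1/2})$. It therefore has a critical point $z^*=O(\tau^{-1/2})$. By convexity of $F_{t+1}$, we have $w_{t+1}=w_t+Dz^*$. Taylor's formula gives
$$
z^*=-H^{-1}Dg+O(\tau^{-1}),\qquad\nabla^2(\Phi+P)(z^*)=H+O(\tau^{-1/2}),
$$
$$
(\Phi+P)(z^*)=P(0)-\tfrac12g^\top DH^{-1}Dg+O(\tau^{-3/2}).
$$
Since $DH^{-1}D=J_t^{-1}$ and $\|D\|\le\tau^{-1/2}$, the lemma follows. ∎

Fix a compact interval $\Delta\subset(0,1)$ whose interior contains all values $f_w(x)$ in the neighborhoods under consideration. At a regular time $t$, the *forecaster of the scheme* predicts
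$$
\hat y_{t+1}=f+\frac{(1-2f)\,\omega}{2h(f)},\qquad f=f_{w_t}(x_{t+1}),\quad\omega=\nabla\theta_{t+1}(w_t)^\top J_t^{-1}\nabla\theta_{t+1}(w_t).
$$
At other times it predicts a fixed point of $\Delta$. Define
$$
\varepsilon_t=\tfrac12\operatorname{tr}\big(v(w_t,x_{t+1})J_t^{-1}\big)+(G_{t+1}-G_t)(w_t),\qquad S=\psi_0+\sum_{t<T}\varepsilon_t.
$$
At regular times $\varepsilon_t=O(1/\tau_t)$.

**Lemma 6** *If all $t<T$ are regular, then for every $w\in B$,*
$$
\sum_{t=1}^T\ell(\hat y_t,y_t)-L_T(w)\le S-G_T(w)+o(1).
$$

**Proof** For $y\in\{0,1\}$ we have $(f-y)^2=f(1-f)+(2f-1)(f-y)$. Since $\omega=O(1/\tau_t)$, (H1) gives
$$
\ell(\hat y_{t+1},y)-\ell(f,y)+\tfrac12(f-y)^2\omega=\tfrac12f(1-f)\omega+O(\tau_t^{-2}).
$$
Here $(f-y)^2\omega=g^\top J_t^{-1}g$ and $f(1-f)\omega=\operatorname{tr}(vJ_t^{-1})$. Adding (7), we find for either label that
$$
\ell(\hat y_{t+1},y_{t+1})+\psi_{t+1}-\psi_t=\varepsilon_t+O(\tau_t^{-3/2}).
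$$
Sum over $t$ and use $\psi_T\ge G_T(w)-L_T(w)$. ∎

**Summing the Steps.** We next show that $S$ is essentially the same on all regular paths.

**Lemma 7** *Suppose that all $t<T$ are regular. For $\mathsf Q(o)$ we have $S=\frac12\kappa(o)\log(T/N)+O(1)$. For $\mathsf I$, the quantity $S$ has the expansion on the right of (3).*

**Proof** We first replace $v(w_t,x_{t+1})$ by $V(w_t)$. Divide time into consecutive blocks, where the block starting at $t$ has length $k=\lceil(t+1)^{1/4}\rceil$ and the last block is truncated. By (8), within a block $w_s$ changes by $O(k/\tau_t)$ and $J_s^{-1}$ changes by $O(k\tau_t^{-3/2})$. Freezing both and applying (H3), the error in the block is
$$
O\big(k^{3/4}\tau_t^{-1}\log(t+2)+k^2\tau_t^{-3/2}\big).
$$
The total error is at most
$$
C\sum_{t\ge0}\Big(\frac{\log(t+2)}{(t+1)^{1/16}\,\tau_t}+\tau_t^{-5/4}\Big),
$$
which tends to zero because $N\to\infty$.

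We next replace $J_t$ by $M_t=tA(w_t)-\nabla^2G_t(w_t)$. Both are at least $c\tau_tI$, and by (5) they differ by $O(\tau_t^{0.8})$. Their inverses therefore differ by $O(\tau_t^{-1.2})$, which sums to $o(1)$.

Finally, $M_t-\tau_tA(w_t)=O(N)$, so
$$
\delta_t:=\operatorname{tr}\big(V(w_t)M_t^{-1}\big)-\frac{\kappa(w_t)}{\tau_t}=O(N/\tau_t^2).\tag{10}
$$
For $\mathsf Q(o)$ we have $\psi_0=0$, $G_{t+1}=G_t$ and $\kappa(w_t)=\kappa(o)+O(N^{-0.4})$. This proves the first claim.

For $\mathsf I$ we have $\psi_0=\frac12\kappa^*\log(T/\lambda)+o(1)$ and
$$
(G_{t+1}-G_t)(w_t)=-\frac{\kappa(w_t)}{2\tau_t}+O(\tau_t^{-2}).
$$
Hence $S=\psi_0+\frac12\sum_t\delta_t+o(1)$. When $s=t/\lambda$ stays bounded, $M_t/\lambda=sA+K/2+o(1)$ uniformly, with the matrices evaluated at $w^*$. The bound (10) controls the tail, so the Riemann sums converge:
$$
\sum_t\delta_t\longrightarrow\int_0^\infty\operatorname{tr}\Big(A^{-1}V\Big[\big(sI+\tfrac12A^{-1}K\big)^{-1}-\frac I{s+1}\Big]\Big)ds=2\,\mathcal C(A,V,K).\tag{11}
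$$
This proves the second claim. ∎

**Upper Bound.** The next lemma shows that a path is regular if some expert with a nearly maximal bonus has small residuals.

**Lemma 8** *Let $\hat w\in B$. Suppose that for every $t$ we have $|E_t(\hat w)|\le\tau_t^{0.55}$, and that there is a number $\bar G_t$ with*
$$
G_t(\hat w)\ge\bar G_t-N^{0.1},\qquad G_t(w)\le\bar G_t+1-cN|w-o|^2\,\mathbf 1\{t\le N\}\quad(w\in B).\tag{12}
$$
*Then all times are regular.*

**Proof** Taking $t=0$ in (12) gives $|\hat w-o|=O(N^{-0.45})$. Let $\varrho=|w_t-\hat w|$. From $F_t(w_t)\le F_t(\hat w)$, together with (5), (6) and (12),
$$
-\tau_t^{0.55}\varrho+(ct-C\tau_t^{0.8})\varrho^2\le G_t(w_t)-G_t(\hat w)\le CN^{0.1}-cN\varrho^2\,\mathbf 1\{t\le N\}.
$$
Thus $c\tau_t\varrho^2\le\tau_t^{0.55}\varrho+CN^{0.1}$, and so $\varrho=O(\tau_t^{-0.45})$. It follows that $|w_t-o|=O(N^{-0.45})$ and $|E_t(w_t)|\le\tau_t^{0.55}+Ct\varrho=O(\tau_t^{0.55})$. ∎

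On $\Delta$ the loss is $\eta$-exp-concave in the score, with $\eta=\min_\Delta1/h$. Consider forecasters with values in $\Delta$ and prior weights $\pi_i$. The exponentially weighted average of their scores has total loss at most that of forecaster $i$ plus $\eta^{-1}\log(1/\pi_i)$, for every $i$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). We construct two auxiliary families to which this will be applied.

Fix $y^T$ and let $\hat w$ minimize $L_T$ over $W$. Call a time $s$ *exceptional* if $|E_s(\hat w)|>(s+\lambda)^{0.55}$. At such a time, some component $j$ of $E_s(\hat w)$ has modulus at least $c(s+\lambda)^{0.55}$. Consider the tilted scores
$$
\theta_t(o)\pm c_0(s+\lambda)^{-0.45}\varphi_t^{(j)}(o),\qquad t\le s,\tag{13}
$$
where $c_0$ is a small constant. Take $o=\hat w$ and the appropriate sign. The first-order change of the loss is at most $-cc_0(s+\lambda)^{0.1}$, and the second-order change is at most $Cc_0^2(s+\lambda)^{0.1}$. For $o$ near $\hat w$, the loss of (13) in the first $s$ rounds is therefore at most
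$$
L_s(\hat w)-c(s+\lambda)^{0.1}+Cs|o-\hat w|.\tag{14}
$$

*The first family* consists of the forecasters that use (13) up to time $s$ and $f_o$ afterwards. Here $o$ ranges over $T^{-1}$-nets of the pieces, and $s\le T$, $j$ and the sign are arbitrary. The family has $T^{O(1)}$ members. If some $s>\lambda^{20}$ is exceptional, then by (14) one member has regret at most $-c\lambda^2$.

*The second family* consists of the forecasters of $\mathsf Q(o)$, with $o$ in $\lambda^{-60}$-nets of the pieces. It also contains their modifications in which the first $s\le\lambda^{20}$ predictions are replaced by (13). The family has $\lambda^{O(1)}$ members.

Suppose that no $s>\lambda^{20}$ is exceptional. Since $|E_t|\le Ct$ always, we have $|E_t(\hat w)|\le(t+\lambda^{60})^{0.55}$ for all $t$. Choose a net point $o$ with $|o-\hat w|\le\lambda^{-60}$. Lemma 8 applies to $\mathsf Q(o)$ with $\bar G_t=0$. By Lemmas 6 and 7, its forecaster has regret at most
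$$
\tfrac12\kappa(\hat w)\lambda+O(1).\tag{15}
$$
By (8), its first $\lambda^{20}$ predictions are within $O(\lambda^{-40})$ of those of $\hat w$. So if some $s\le\lambda^{20}$ is exceptional, (14) shows that one of its modifications improves (15) by $c\lambda^{0.1}$.

Give each family total weight at least $1/\lambda$, spread uniformly. Aggregation costs $O(\lambda)$ for the first family and $O(\log\lambda)$ for the second. This proves the upper bound in Theorem 1.

For Theorem 2, give weight $1/\lambda$ to each family and weight $1-2/\lambda$ to the forecaster of $\mathsf I$. If there is an exceptional time, or if $\kappa(\hat w)<\kappa^*-\lambda^{-0.9}$, the regret after aggregation is at most
$$
\tfrac12\kappa^*\lambda-c\lambda^{0.1}+O(\log\lambda),
$$
which is below (3) for large $T$.

In the remaining case there is no exceptional time and $\kappa(\hat w)\ge\kappa^*-\lambda^{-0.9}$. Uniqueness of the maximizer forces $\hat w\in B$. Lemma 8 applies to $\mathsf I$ with $\bar G_t=\lambda_t\kappa^*/2$. Since $G_T=0$, Lemmas 6 and 7 bound the regret of this forecaster by (3). Aggregation adds only $O(1/\lambda)$.

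**Lower Bound.** For Theorem 2 we use $\mathsf I$. For Theorem 1 we use $\mathsf Q(o)$, where $o$ is chosen with $B(o,1/\lambda)\subset W$ and $\kappa(o)\ge\kappa^*-O(1/\lambda)$.

Let $\sigma$ be the first irregular time, or $T$ if there is none. Given the past, nature draws $y_{t+1}$ with success probability
$$
p_{t+1}=f_{w_{t\wedge\sigma}}(x_{t+1}).
$$
Time $0$ is regular, and by (8) we have $w_\sigma\in W$.

We claim that $\mathbb P(\sigma<T)=o(1/\lambda)$. Consider the martingales
$$
U_t=-\sum_{s<t\wedge\sigma}J_s^{-1}\nabla\ell_{s+1}(w_s),\qquad Z_t=\sum_{s<t\wedge\sigma}(p_{s+1}-y_{s+1})\varphi_{s+1}(w_s).
$$
Their increments are $O(1/\tau_s)$ and $O(1)$, respectively. By the maximal Azuma–Hoeffding inequality, the bounds
$$
\sup_{t\ge s}|U_t-U_s|\le\tau_s^{-0.45},\qquad|Z_s|\le\tau_s^{0.55}\qquad\text{for all }s
$$
fail with probability at most $C\sum_s\exp(-c\tau_s^{0.1})=o(1/\lambda)$. When they hold, (8) gives $|w_\sigma-w_s|=O(\tau_s^{-0.45})$ for all $s\le\sigma$. Hence $|w_\sigma-o|=O(N^{-0.45})$, and
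$$
|E_\sigma(w_\sigma)|\le|Z_\sigma|+C\sum_{s<\sigma}|w_\sigma-w_s|=O(\tau_\sigma^{0.55}).
$$
So $\sigma$ is regular, which means that $\sigma=T$. This proves the claim.

By properness, no learner has smaller expected loss than the one that predicts $p_t$. After time $\sigma$ that learner agrees with the expert $w_\sigma$. Therefore
$$
r_T^*\ge\mathbb E\Big[\sum_{t<\sigma}\ell_{t+1}(w_t)-L_\sigma(w_\sigma)\Big]=\mathbb E\Big[\sum_{t<\sigma}\ell_{t+1}(w_t)+\psi_\sigma-G_\sigma(w_\sigma)\Big].
$$
For $t<\sigma$, the conditional mean of $gg^\top$ in (7) is $v(w_t,x_{t+1})$. Summing (7), we obtain
$$
r_T^*\ge\psi_0+\mathbb E\Big[\sum_{t<\sigma}\varepsilon_t-G_\sigma(w_\sigma)\Big]-o(1).\tag{16}
$$
The bracket is always at least $-C\lambda$, because $\varepsilon_t=O(1/\tau_t)$ and $G_t\le C\lambda$. On the event $\sigma=T$ it is at least $S-\psi_0$, because $G_T\le0$. Lemma 7 and the claim now give the lower bounds in Theorems 1 and 2. ∎

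## References

J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto, and M. K. Warmuth. Minimax fixed-design linear regression. In *COLT*, 2015.

S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In *COLT*, 2015.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Phase transition of regret for logistic regression with large weights. In *ALT*, PMLR 313, 2026.

P. Grünwald and S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. In *COLT*, 2005.

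D. Haussler, J. Kivinen, and M. K. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Trans. Inf. Theory*, 44, 1998.

M. Heidari, P. Jacquet, and W. Szpankowski. Regret for online regression with general log-type losses. Manuscript.

P. Jacquet, G. I. Shamir, and W. Szpankowski. Precise minimax regret for logistic regression with categorical feature values. In *ALT*, 2021.

W. M. Koolen, A. Malek, and P. L. Bartlett. Efficient minimax strategies for square loss games. In *NIPS*, 2014.

W. Kotłowski, P. Grünwald, and S. de Rooij. Following the flattened leader. In *COLT*, 2010.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 42, 1996.

L. J. Savage. Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.*, 66, 1971.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

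J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

K. Takeuchi. Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri-Kagaku*, 153, 1976.

E. Takimoto and M. K. Warmuth. The minimax strategy for Gaussian density estimation. In *COLT*, 2000.

V. Vovk. Aggregating strategies. In *COLT*, 1990.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inf. Theory*, 46, 2000.

K. Yamanishi. A decision-theoretic extension of stochastic complexity and its applications to learning. *IEEE Trans. Inf. Theory*, 44, 1998a.

K. Yamanishi. Minimax relative loss analysis for sequential prediction algorithms using parametric hypotheses. In *COLT*, 1998b.

## Appendix A. Proof of Theorem 3

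Near the boundary, the bonus needs a correction in a layer of width about $\tau_t^{-1/2}$. Its profile is given by the next lemma, proved in Appendix B.

**Lemma 9** *There is a smooth, increasing, concave function $b:(0,\infty)\to(-\infty,0)$ with $b(\infty)=0$ and*
$$
b(\xi)=\log\xi+1-\tfrac12\log2\pi+o(1)\qquad(\xi\to0),
$$
*such that $\chi(\xi)=\xi b'(\xi)$ lies in $(0,1)$ and*
$$
(1-b'')(1-\chi)=1.\tag{17}
$$
*Moreover, $1-b''\asymp1+\xi^{-2}$ and $b'''=O(1+\xi^{-3})$, and the functions $\chi'$, $\xi\chi'$ and $\chi''$ are bounded.*

**Coordinates.** Choose coordinates $(u,n')$ centered at $w^*$ in which $W=\{n'\ge0\}$. Since $\partial_{n'}\kappa(w^*)<0$, the equation $n+n^2/2=\kappa(u,0)-\kappa(u,n')$ defines a new normal coordinate $n$. In the coordinates $(u,n)$,
$$
W=\{n\ge0\},\qquad\kappa(u,n)=\kappa(u,0)-n-n^2/2.
$$
Thus $-\nabla^2\kappa\succeq cI$ near $w^*$, and $\nu=-e$, where $e$ is the last coordinate vector.

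For a matrix $M$, let $M_\parallel$ denote its tangential block. If $M$ is positive definite, block inversion gives
$$
M^{-1}-\frac{M^{-1}ee^\top M^{-1}}{e^\top M^{-1}e}=M_\parallel^{-1}\oplus0.\tag{18}
$$
In particular $\kappa^*=\operatorname{tr}(A_\parallel^{-1}V_\parallel)+\kappa_\perp$ at $w^*$.

**Two Schemes.** Take $o=w^*$ and $N=\lambda$, and define
$$
G_t(w)=\tfrac12\lambda_t\kappa(w)+\gamma\,b(\xi),\qquad\xi=(n-\zeta)\sqrt{\frac{\tau_t}{\gamma\alpha}},
$$
with $G_t=-\infty$ for $n\le\zeta$. The parameters are as follows.

* Scheme $\mathsf B^-$, for the upper bound, has $\gamma=\kappa_\perp-\lambda^{-1/4}$ and $\zeta=-\lambda^{-2}$.
* Scheme $\mathsf B^+$, for the lower bound, has $\gamma=\kappa_\perp+\lambda^{-1/4}$ and $\zeta=0$.

We write $n_t$, $\xi_t$ and $\chi_t$ for the values of $n$, $\xi$ and $\chi(\xi)$ at $w_t$.

Lemma 5 remains valid for these schemes. The smooth part of $F_t$ is $c\tau_t$-strongly convex as before, and $-\gamma b(\xi)$ is convex. This extra term adds $\beta_tee^\top$ to the Hessian, where $\beta_t=-b''(\xi_t)\tau_t/\alpha$. In the proof of Lemma 5, change the last diagonal entry of $D$ to $\min\{\tau_t^{-1/2},(n_t-\zeta)/2\}$. The bounds on $1-b''$ and $b'''$ give the first two relations in (9). The other two follow from
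$$
\partial_\tau\big(\gamma b(\xi)\big)=\frac{\gamma\chi(\xi)}{2\tau}
$$
and the boundedness of $\chi'$ and $\chi''$. The rest of that proof uses only (9), convexity and $\|D\|\le\tau_t^{-1/2}$.

Since $\xi\chi'$ is bounded, we also have
$$
(G_{t+1}-G_t)(w_t)=\frac{\gamma\chi_t-\kappa(w_t)}{2\tau_t}+O(\tau_t^{-2}).\tag{19}
$$
So $\varepsilon_t=O(1/\tau_t)$ at regular times. The proofs of Lemmas 6 and 8 apply without change.

**The Initial Potential.** At an interior minimizer, stationarity in the normal direction reads
$$
\frac{\gamma\chi_t}{n_t-\zeta}=\tfrac12\lambda_t(1+n_t)+\partial_nL_t(w_t).\tag{20}
$$
At $t=0$ the maximizer of the concave function $G_0$ has $u=0$, and (20) gives $n_0-\zeta=O(1/\lambda)$. Hence $\xi_0\to0$, $\chi_0\to1$ and $n_0-\zeta\sim2\gamma/\lambda$. In particular, time $0$ is regular. The expansion of $b$ at zero yields
$$
\psi_0=\frac{\kappa^*}2\log\frac T\lambda+\frac{\kappa_\perp}2\log\frac{2\kappa_\perp}{\pi\alpha\lambda}+o(1).\tag{21}
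$$

**Summing the Steps.** Suppose that all $t<T$ are regular. Make the two replacements from the proof of Lemma 7, at total cost $o(1)$. Now $J_t$ is replaced by $M_t+\beta_tee^\top$, where $M_t=tA(w_t)-\frac12\lambda_t\nabla^2\kappa(w_t)$. With $V=V(w_t)$, put
$$
\alpha_t=e^\top M_t^{-1}e,\qquad\rho_t=\frac{e^\top M_t^{-1}VM_t^{-1}e}{\alpha_t}.
$$
Both are of order $1/\tau_t$. By the Sherman–Morrison formula, (18) and (19), we have $2\sum_t\varepsilon_t=\sum_tX_t+o(1)$, where
$$
X_t=\Big[\operatorname{tr}(VM_t^{-1})-\frac{\kappa(w_t)}{\tau_t}\Big]+\Big[\frac{\gamma\chi_t}{\tau_t}-\frac{\rho_t\beta_t\alpha_t}{1+\beta_t\alpha_t}\Big],\tag{22}
$$
or equivalently
$$
X_t=\operatorname{tr}(V_\parallel M_{t,\parallel}^{-1})+\frac{\rho_t}{1+\beta_t\alpha_t}+\frac{\gamma\chi_t-\kappa(w_t)}{\tau_t}.\tag{23}
$$

First let $\tau_t\le\lambda^{3/2}$. Regularity gives $|\partial_nL_t(w_t)|\le\lambda^{0.9}$. So (20) implies $n_t-\zeta=O(1/\lambda)$ and $\xi_t=O(\lambda^{-1/4})$. By Lemma 9, $1-\chi_t=O(\lambda^{-1/2})$ and $\beta_t\alpha_t\ge c\lambda^{1/2}$. Since $|w_t-w^*|\le\lambda^{-0.4}$, formula (23) becomes
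$$
X_t=\operatorname{tr}(V_\parallel M_{t,\parallel}^{-1})-\frac{\operatorname{tr}(A_\parallel^{-1}V_\parallel)}{\tau_t}+O\Big(\frac{\lambda^{-1/4}}{\tau_t}\Big),
$$
with the matrices evaluated at $w_t$. The errors sum to $O(\lambda^{-1/4}\log\lambda)$. The argument of (10) and (11), applied to the tangential blocks, shows that these $X_t$ sum to $2\,\mathcal C(A_\parallel,V_\parallel,K_\parallel)+o(1)$.

Now let $\tau_t>\lambda^{3/2}$. The first bracket in (22) is $O(\lambda/\tau_t^2)$ and sums to $o(1)$. Also $M_t/\tau_t=A(w^*)+O(\lambda^{-0.4})$. Hence
$$
\rho_t=\frac{\kappa_\perp}{\tau_t}\big(1+O(\lambda^{-0.4})\big),\qquad\beta_t\alpha_t=-b''(\xi_t)\big(1+O(\lambda^{-0.4})\big).
$$
By (17), $-b''/(1-b'')=\chi$. The second bracket in (22) is therefore
$$
\frac{\chi_t}{\tau_t}\big(\gamma-\kappa_\perp+O(\lambda^{-0.4})\big).
$$
This is negative for $\mathsf B^-$ and positive for $\mathsf B^+$. Together with (21), it shows that $S$ is at most the right side of (4) for $\mathsf B^-$, and at least the right side of (4) for $\mathsf B^+$.

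**Conclusion.** For the upper bound, use $\mathsf B^-$ in place of $\mathsf I$ in the aggregation of Section 3. Only the last case changes, where there is no exceptional time and $\kappa(\hat w)\ge\kappa^*-\lambda^{-0.9}$. Since $n(\hat w)-\zeta\ge\lambda^{-2}$, the term $\gamma b(\xi)$ at $\hat w$ is at least $-C\log\lambda$ for all $t$, and it is $o(1)$ at $t=T$. On the domain of the scheme we have $b<0$ and $\kappa(w)\le\kappa^*+\lambda^{-2}-c|w-w^*|^2$. Thus (12) holds with $\bar G_t=\lambda_t\kappa^*/2$. Lemmas 8 and 6 bound the regret by $S+o(1)$.

For the lower bound, use $\mathsf B^+$. Its minimizers lie in $W$, it satisfies $G_t\le C\lambda$ and $G_T\le0$, and $|w_0-o|=O(1/\lambda)$. The martingale argument and (16) therefore apply unchanged. This proves (4). ∎

The lower bounds do not use uniqueness of the maximizer. If there are finitely many maximizers of the two types, give each its own piece and split the weight $1-2/\lambda$ equally among their forecasters. This costs $O(1)$ and proves the statement following Theorem 3.

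## Appendix B. Proof of Lemma 9

We build $b$ from the Legendre transform of a log-Laplace transform, as for the entropic barrier of Bubeck and Eldan (2015). Let
$$
\Gamma(z)=\log\int_0^\infty e^{zx-x^2/2}\,dx.
$$
The derivatives of $\Gamma$ are the cumulants of a random variable $Y_z$ whose density is proportional to the integrand. As $z\to-\infty$, the variable $|z|Y_z$ converges to a standard exponential variable. As $z\to+\infty$, the variable $Y_z-z$ converges to a standard normal variable. In both cases all moments converge.

It follows that $\xi=\Gamma'(z)$ is a smooth increasing bijection from $\mathbb R$ to $(0,\infty)$, and that
$$
\Gamma''\asymp\min(\xi^2,1),\qquad\Gamma'''=O\big((\Gamma'')^{3/2}\big),\qquad\Gamma''''=O\big((\Gamma'')^2\big).\tag{24}
$$
Integration by parts gives $\xi-z=e^{-\Gamma(z)}$ and $\mathbb E[Y_z^2]=1+z\xi$. Define
$$
b(\xi)=\tfrac12\xi^2-z\xi+\Gamma(z)-\tfrac12\log2\pi.
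$$
Then
$$
b'=\xi-z>0,\qquad1-b''=\frac1{\Gamma''},\qquad\Gamma''=1+z\xi-\xi^2=1-\chi.
$$
This proves (17), the bounds $0<\chi<1$, and concavity.

As $z\to+\infty$ we have $\Gamma(z)=z^2/2+\frac12\log2\pi+o(1)$ and $\xi-z\to0$. So $b(\infty)=0$, and $b<0$ because $b$ is increasing. As $z\to-\infty$ we have $-z\xi\to1$ and $\Gamma(z)=\log\xi+o(1)$, which gives the expansion at zero.

The bounds on $1-b''$, $b'''$, $\chi'$ and $\chi''$ follow from (24) and the identities
$$
b'''=\frac{\Gamma'''}{(\Gamma'')^3},\qquad\chi'=-\frac{\Gamma'''}{\Gamma''},\qquad\chi''=\frac{(\Gamma''')^2}{(\Gamma'')^3}-\frac{\Gamma''''}{(\Gamma'')^2}.
$$
Finally, $\xi\chi'=\chi-\xi^2\chi/\Gamma''$. This is bounded for $\xi\le1$ by (24). It is bounded for $\xi\ge1$ because $\chi=\xi e^{-\Gamma(z)}$ decays at a Gaussian rate. ∎
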